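\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{maintheorem}{Theorem}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Computational Transition at the Complete Analyticity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On general graphs of bounded degree, approximate counting for the hardcore model becomes hard at the uniqueness threshold of a tree. We identify the phase transition which plays this role on the lattice $\Z^d$, $d\ge 2$, when tractability is required to survive small changes of the interaction.

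We treat every translation invariant finite range model with finitely many spins, allowing hard constraints if there is a safe spin. The input is a finite volume with a boundary condition. If the model is completely analytic in the sense of Dobrushin and Shlosman, then every sufficiently weak finite range pair perturbation of it (with efficiently computable weights) has an FPTAS. If it is not, then there are arbitrarily weak translation invariant finite range pair perturbations for which it is NP-hard to approximate the partition function on $n$ sites, even within a factor $\exp(n^{1-\delta})$. Perturbations are measured in the $\ell^1$ norm, and their range may grow as they get weaker. Thus, unless P$=$NP, the interior of the set of tractable lattice models is exactly the completely analytic set.

The reduction needs no information about the phases of the model. It turns a single finite volume of large susceptibility into a gadget with two symmetric phases.
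\end{abstract}

\maketitle

\section{Introduction}

Weitz~\cite{Weitz} and Sly~\cite{Sly} showed that the complexity of approximating the hardcore partition function on graphs of maximum degree $\Delta$ changes at the uniqueness threshold of the $\Delta$-regular tree. The hard instances are built from random bipartite graphs, which are expanders and look locally like that tree.

Most phase transitions of physical interest take place on the lattice $\Z^d$, which contains no such graphs. There is also no recursion to describe the phases of a lattice model, and for most models we do not know where they appear or how many there are. In this paper we show that a correspondence between hardness and a phase transition nevertheless holds for general lattice models. The relevant transition is the loss of \emph{complete analyticity}~\cite{DS85,DS87}, that is, of strong spatial mixing in volumes of arbitrary shape.

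Formal definitions are in Section~\ref{s:prelim}. A \emph{model} is a translation invariant finite range interaction $\Phi$ on $\Z^d$ with spins in $\{0,\dots,q-1\}$. It may have many-body terms. It may also have hard constraints, provided that changing a spin to $0$ never violates one, as in the hardcore model. The model is fixed, and the task is to approximate the partition function $Z_\Lambda^\tau(\Phi)$, given a finite set $\Lambda\subset\Z^d$ and a boundary condition $\tau$.

We call $\Phi$ \emph{hard} if for every $\delta>0$ it is NP-hard to approximate $Z^\tau_\Lambda(\Phi)$ within a factor $\exp(|\Lambda|^{1-\delta})$. A hard model has no FPTAS unless P$=$NP and no FPRAS unless NP$=$RP. We call $\Phi$ \emph{effective} if its finite values are polynomial time computable reals. A \emph{pair perturbation} is a real valued, translation invariant, finite range pair interaction $\Psi$, and its norm is
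\[
\|\Psi\|=\sum_{x\neq0}\max_{a,b}|\Psi_{\{0,x\}}(a,b)|.
\]

\begin{maintheorem}\label{t:main}
Let $d\ge2$ and let $\Phi$ be a model on $\Z^d$.
\begin{enumerate}[(a)]
\item If $\Phi$ is completely analytic, there is $\eps>0$ such that for every pair perturbation with $\|\Psi\|<\eps$ the model $\Phi+\Psi$ is completely analytic and, if it is effective, has an FPTAS.
\item If $\Phi$ is not completely analytic, then for every $\eps>0$ there is a rational pair perturbation with $\|\Psi\|<\eps$ such that $\Phi+\Psi$ is hard.
\end{enumerate}
\end{maintheorem}

Part (a) follows from known methods, and part (b) is the main contribution. In (b) the range of $\Psi$ depends on $\eps$, and we do not claim that $\Phi$ itself is hard. The perturbation is fixed once and for all, so the whole NP-hard instance is encoded in the volume and its boundary condition.

We deduce (b) from a quantitative statement. Let $\chi(\Phi)\in[0,\infty]$ be the \emph{susceptibility} of the model, the supremum over volumes and boundary conditions of the largest eigenvalue of the covariance matrix of the spins. It is infinite exactly when complete analyticity fails (Theorem~\ref{t:mixing}).

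\begin{maintheorem}\label{t:quant}
Let $d\geq 2$, let $\Phi$ be a model of range at most $r$ and let $\eps>48/\chi(\Phi)$. There is a rational pair perturbation with $\|\Psi\|<\eps$ such that $\Phi+\Psi$ is hard. For the same $\Psi$, the model $\Phi'+\Psi$ is hard whenever $\Phi'$ has range at most $r$, has the same hard constraints as $\Phi$, and has finite values sufficiently close to those of $\Phi$.
\end{maintheorem}

In particular, the neighbourhoods of any model undergo a sharp computational transition as their radius grows. Let $\eps_c(\Phi)$ be the infimum of $\|\Psi\|$ over the pair perturbations for which $\Phi+\Psi$ is not completely analytic.

\begin{maincorollary}\label{c:radius}
Let $d\ge2$ and let $\Phi$ be an effective model. Then $\Phi+\Psi$ has an FPTAS for every rational pair perturbation with $\|\Psi\|<\eps_c(\Phi)$. For every $\eps>\eps_c(\Phi)$ there is a rational pair perturbation with $\|\Psi\|<\eps$ such that $\Phi+\Psi$ is hard.
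\end{maincorollary}

We give two examples. The hardcore model on $\Z^d$ falls under part (a) when the fugacity $\lambda$ is below the uniqueness threshold of the $2d$-regular tree, since its covariances then decay exponentially~\cite{Weitz}. It falls under part (b) whenever it has more than one Gibbs measure. By a theorem of Keevash~\cite{Keevash} this holds for $\lambda\geq(1+o(1))e/(2d)$, which matches the tree threshold as $d\to\infty$.

The ferromagnetic Ising model in zero field falls under (a) exactly when $\beta<\beta_c(\Z^d)$. Complete analyticity below $\beta_c$ is due to Ding, Song and Sun~\cite{DSS}. It fails above $\beta_c$ by non-uniqueness, and at $\beta_c$ because correlations do not decay exponentially~\cite{Simon}.

\subsection{Background and Previous Results}

The theorem of~\cite{Sly} was extended to the whole non-uniqueness region of antiferromagnetic two-spin systems in~\cite{SlySun,GSV16}, and the critical point itself was shown to be tractable in~\cite{CCYZ}. Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV15} treated antiferromagnetic multi-spin systems under hypotheses on their dominant phases. These reductions all rest on a description of the phases of the model on locally tree-like bipartite graphs.

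For lattices, Barahona~\cite{Barahona} proved that finding ground states of Ising spin glasses is NP-hard. Approximation on planar graphs was studied by Goldberg, Jerrum and McQuillan~\cite{GJM} and by Guo and Zhang~\cite{GuoZhang}. For the planar hardcore model these works give hardness at large fugacity and an algorithm at small fugacity. We know of no earlier result which derives hardness, for a general lattice model, from the failure of a mixing condition.

The other direction is well developed. Dobrushin and Shlosman~\cite{DS85,DS87} showed that many forms of spatial mixing and analyticity are equivalent. The same class of models is characterized by uniform logarithmic Sobolev inequalities and by optimal mixing of local Markov chains~\cite{SZ,MO,DSVW}. Finiteness of $\chi$ is a form of the spectral independence of Anari, Liu and Oveis Gharan~\cite{ALO}; see also~\cite{CLV}. Theorem~\ref{t:main} adds a characterization in terms of computational complexity.

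The hardness results closest to ours in method are those of Galanis, Kalavasis and Kandiros~\cite{GKK} and of Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV26}. They concern Ising models whose interaction matrix satisfies a spectral bound, and their gadgets are made of weakly coupled spins. We replace the single spins by copies of a finite volume of an arbitrary model. We also have to realize all of the couplings by one translation invariant interaction of finite range. The use of a weak long range potential to impose mean field behaviour on a short range system goes back to Kac and to Lebowitz and Penrose~\cite{LP}.

\subsection{Proof Techniques}

As in~\cite{Sly} we reduce from Max-Cut using a gadget with two phases. We do not look for these phases in the model. Instead we take a finite volume of large susceptibility, called a \emph{block}, and consider the difference between the empirical averages of two groups of copies of it. This difference has a symmetric law whatever the model is. A mean field coupling of strength of order $1/\chi$ breaks the symmetry.

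The resulting order parameter is a vector, and its set of typical values may be complicated. We therefore couple it weakly to a scalar $Y$ made from isolated sites. By convexity of the free energy, for a generic coupling $|Y|$ concentrates at a single nonzero value. Gadgets communicate only through $Y$, so a network of gadgets behaves like an Ising spin glass at a very low temperature.

Since the range of the interaction is fixed, each gadget has constant size and fails with constant probability. We protect each bit of the reduction by storing it in a wide strip of gadgets. The symmetry of $Y$ gives a random cluster representation, which reduces the analysis of the strips to Bernoulli percolation.

\subsection{Preliminaries}\label{s:prelim}

Distances are measured in the $\ell^\infty$ norm. Let $S=\{0,\dots,q-1\}$. A model of range at most $r$, where $r\ge1$, is a translation invariant family of functions $\Phi_A:S^A\to\R\cup\{+\infty\}$, indexed by the finite sets $A\subset\Z^d$, with $\Phi_A\equiv0$ when $A$ has diameter greater than $r$. We assume that $0$ is \emph{safe}: $\Phi_A(0,\dots,0)$ is finite, and a finite value of $\Phi_A$ stays finite when any spin is changed to $0$. This is automatic when there are no hard constraints. A configuration is \emph{admissible} if every $\Phi_A$ is finite on it.

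An \emph{instance} is a finite set $\Lambda$ with a boundary condition $\tau\in S^{\Z^d\setminus\Lambda}$ whose extension by zeros is admissible. Only the values of $\tau$ within the range of the interaction from $\Lambda$ are part of the input. The Gibbs measure on $S^\Lambda$ is
\[
\mu_\Lambda^\tau(\sigma)=\frac1{Z_\Lambda^\tau(\Phi)}\exp\Big(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A(\sigma,\tau)\Big).
\]
Conditioning on some of the spins gives the Gibbs measure of another instance.

The model is \emph{completely analytic} if there are $C,c>0$ with the following property. Whenever $(\Lambda,\tau)$ and $(\Lambda,\tau')$ are instances whose boundary conditions differ only at a site $x$, and $U\subseteq\Lambda$,
\begin{equation}\label{e:CA}
\big\|\mu_\Lambda^\tau(\sigma_U\in\cdot)-\mu_\Lambda^{\tau'}(\sigma_U\in\cdot)\big\|_{\mathrm{TV}}\le Ce^{-c\dist(x,U)}.
\end{equation}
For $\sigma\in S^\Lambda$ let $f(\sigma)=(\one\{\sigma_v=a\})_{v\in\Lambda,\,a\neq0}$. We define $\chi(\Phi)$ as the supremum, over all instances, of the largest eigenvalue of the covariance matrix of $f$ under $\mu_\Lambda^\tau$.

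For a loopless multigraph $H$, let $u(H)$ be the smallest number of edges left uncut by a bipartition of its vertices. We use the following form of the hardness of Max-Cut.

\begin{theorem}[see~\cite{Hastad}]\label{t:maxcut}
There are constants $0<\alpha<\alpha'$ for which it is NP-hard to distinguish multigraphs $H$ with $m$ edges and $u(H)\le\alpha m$ from those with $u(H)\ge\alpha'm$.
\end{theorem}

\subsection{Comments and Open Problems}

Theorem~\ref{t:main} determines the interior of the tractable set, but it does not classify individual models outside it. Some perturbation appears to be necessary in part (b). Indeed the ferromagnetic Ising model with boundary conditions reduces to counting independent sets in bipartite graphs~\cite{GJ}, which has a subexponential approximation algorithm~\cite{LiuYin} and is not expected to be NP-hard.

We leave two questions open. We show that hard models are dense outside the completely analytic set; do they contain a dense open subset? And for which models can the range of $\Psi$ be kept bounded as $\eps\to0$?

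The factor $\exp(|\Lambda|^{1-\delta})$ cannot be replaced by $\exp(\delta|\Lambda|)$ unless P$=$NP, since that accuracy is achieved by cutting $\Lambda$ into boxes of constant size.

Section~\ref{s:reduction} contains the construction and the reduction, and Section~\ref{s:gadget} analyses the gadget. Sections~\ref{s:mixing} and~\ref{s:algorithm} treat the completely analytic side.

\section{Proof of Theorems~\ref{t:main} and~\ref{t:quant}}\label{s:reduction}

We first construct the gadget and state its one essential property. We then place gadgets in the lattice and carry out the reduction. Fix $\Phi$, $r$ and $\eps>48/\chi$ as in Theorem~\ref{t:quant}. With $\alpha,\alpha'$ from Theorem~\ref{t:maxcut}, fix $\theta\in(0,\frac1{10})$ such that
\begin{equation}\label{e:theta}
(1+3\theta)\alpha<(1-3\theta)\alpha'.
\end{equation}

\subsection{Construction of $G$}

Choose a rational $\kappa$ with $1/(2\chi)<\kappa<\eps/96$. There is an instance $(\Lambda_0,\tau_0)$ in which the largest eigenvalue $\lambda_0$ of the covariance matrix of $f$ satisfies
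\begin{equation}\label{e:unstable}
2\kappa\lambda_0>1.
\end{equation}
We may assume that $\tau_0$ vanishes at distance more than $r$ from $\Lambda_0$. A \emph{block} is a copy of this instance. Given $v_0\in\Lambda_0$, a \emph{probe} is a copy of the one-site instance $\{v_0\}$ with zero boundary condition.

The gadget $G$ depends on $v_0$, a spin $a_0\ne0$, a number $\gamma>0$ and an integer $N$.
\begin{itemize}
\item It has four groups $B_1^+,B_1^-,B_2^+,B_2^-$ of $N$ blocks and two groups $P^+,P^-$ of $N$ probes.
\item For $i=1,2$, let $M_i$ be the average of $f$ over $B_i^+$ minus its average over $B_i^-$. Let $X$ be the $(v_0,a_0)$ coordinate of $M_1$.
\item Let $Y\in[-1,1]$ be the fraction of probes with spin $a_0$ in $P^+$ minus the same fraction in $P^-$.
\item The weight of a configuration of $G$ is the product of the $\Phi$-weights of its blocks and probes, multiplied by
\begin{equation}\label{e:gadgetweight}
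\exp\big(N\kappa\langle M_1,M_2\rangle+N\gamma XY\big).
\end{equation}
\end{itemize}
Let $Z_G$ be the total weight and let $\nu$ be the law of $Y$. Exchanging the plus and minus groups preserves the weight, so $\nu$ is symmetric.

\begin{theorem}\label{t:G}
There are $v_0$, $a_0$ and arbitrarily small rational $\gamma>0$ with the following property. For some $y\in(0,1]$ and $c_0>0$, and all large $N$,
\begin{equation}\label{e:G}
\nu\big(|Y|\notin I\big)<e^{-c_0N},\qquad\text{where } I=[(1-\theta)y,(1+\theta)y].
\end{equation}
\end{theorem}

This is proved in Section~\ref{s:gadget}. Fix such a $\gamma$ and then a rational $0<\eta\le c_0/10$, both small enough that
\begin{equation}\label{e:budget}
96\kappa+96\gamma+192\eta<\eps.
\end{equation}
The last constant to be chosen is $N$. We write $K=\eta N$ and $J=2Ky^2$.

\subsection{Placing gadgets in the lattice}

We define an infinite signed graph $\mathbb G$, whose vertices are attached to the points of $\Z^2$, which we call \emph{cells}. A cell is even or odd according to the sum of its coordinates.
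\begin{itemize}
\item There are two \emph{layers}, each a copy of the square lattice with one vertex in each cell.
\item Each even cell also has a \emph{positive connector} and a \emph{negative connector}. Each is joined to the two layer vertices of its cell.
\item The edge from a negative connector to the second layer has sign $s_e=-1$. Every other edge has sign $s_e=1$.
\end{itemize}
There are six \emph{kinds} of vertices: even and odd vertices of each layer, and the two connectors. Up to even translations there are twelve classes of edges, and each edge joins vertices of different kinds.

\begin{lemma}\label{l:embed}
For each $N$ there is a rational pair perturbation $\Psi$ with $\|\Psi\|<\eps$ and the following property. From any finite induced subgraph $\Gamma$ of $\mathbb G$ one can compute in polynomial time an instance $(\Lambda,\tau)$ with
\begin{equation}\label{e:network}
Z_\Lambda^\tau(\Phi+\Psi)=Z(\Gamma):=Z_G^{|V(\Gamma)|}\;\E\prod_{e=zz'\in E(\Gamma)}\exp(Ks_eY_zY_{z'}),
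\end{equation}
where the $Y_z$ are independent with law $\nu$.
\end{lemma}

\begin{proof}
Choose an even $L>2r$ such that, after a translation, the $r$-neighbourhood of $\Lambda_0$ lies in the cube $Q=[0,L/2)^d$. A \emph{type} is a kind together with one of the six groups of $G$. Number the types $1,\dots,36$. Let $W=2N+2^{38}$ and regard $\Z^2$ as a subset of $\Z^d$.

We place a copy of $G$ at each vertex of $\Gamma$. If a group has type $i$ and its vertex is in cell $c$, then its $j$th member, $0\le j<N$, occupies the cube
\[
Q+L\,(Wc+2^ie_2+je_1).
\]
Inside each cube we copy the free sites and the boundary values of the block or probe. Outside the cubes we set $\tau=0$. Distinct cubes are at distance more than $r$. Hence we obtain an instance, and its $\Phi$-weight is the product of the weights of its blocks and probes.

Next we list the couplings that we want. Each is specified by two types $i\ne i'$, the difference $g\in\Z^2$ of their cells, and a function $\psi(a,b)$ of two spins. Below $s,s'$ range over $\{+,-\}$.
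\begin{itemize}
\item For each kind, couple $B_1^s$ to $B_2^{s'}$ with $g=0$ and $\psi=ss'\kappa\one\{a=b\ne0\}$.
\item For each kind, couple $B_1^s$ to $P^{s'}$ with $g=0$ and $\psi=ss'\gamma\one\{a=b=a_0\}$.
\item For each class of edges $e$, couple $P^s$ at one end to $P^{s'}$ at the other with $\psi=ss's_e\eta\one\{a=b=a_0\}$. Here $g$ is the difference of the cells of the two ends.
\end{itemize}
For each coupling set $\Psi_{\{x,x+h\}}=-\psi/N$, for all $x\in\Z^d$ and all offsets
\[
h=L\big(Wg+(2^{i'}-2^i)e_2+je_1\big),\qquad |j|<N.
\]
All other pair terms are zero. By the choice of $W$, the offset $h$ determines $g$, $j$ and $2^{i'}-2^i$. The last number is nonzero and determines $(i,i')$. So $\Psi$ is well defined. The three lists contain $24$, $24$ and $48$ couplings. Each uses fewer than $2N$ offsets, and the norm counts both $h$ and $-h$. Thus $\|\Psi\|<\eps$ by~\eqref{e:budget}.

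A term of $\Psi$ vanishes if either spin is $0$, so only pairs of sites in the cubes contribute. Every offset is in $L\Z^d$, so the two sites have the same position in their cubes. By the decoding above, their cubes belong to two groups which we chose to couple, and every pair of cubes from two such groups is coupled. For two blocks, the two sites are both free or both fixed, and fixed pairs do not enter the partition function. If one of the cubes is a probe, only the position $v_0$ contributes, and it is free in both cubes. Summing the terms gives the factor~\eqref{e:gadgetweight} at each vertex and the factor $\exp(N\eta s_eY_zY_{z'})$ at each edge.
\end{proof}

We now pass to a random cluster representation, in the manner of Edwards and Sokal~\cite{ES}. Suppose that $\Gamma$ has at most one connector in each cell, so that its degrees are at most $5$. Let $\Gamma^+$ be obtained by replacing each negative connector with the positive one. It is the same graph with all signs positive. Call a set $\omega$ of \emph{open} edges \emph{balanced} if there are signs $\xi_z$ with $\xi_z\xi_{z'}=s_e$ for every open edge $e=zz'$. This is a decreasing event. Let $\P_p$ be the percolation in which each edge is \emph{closed} independently with probability $p$, and set
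\[
p_-=e^{-(1+3\theta)J},\qquad p_+=e^{-(1-3\theta)J}.
\]

\begin{lemma}\label{l:FK}
If $N$ is large enough, then for every such $\Gamma$,
\[
\P_{p_-}(\omega\text{ is balanced})\le\frac{Z(\Gamma)}{Z(\Gamma^+)}\le\P_{p_+}(\omega\text{ is balanced}).
\]
\end{lemma}

\begin{proof}
By symmetry we can write $Y_z=\xi_zt_z$, where $t_z=|Y_z|$ and $\xi_z$ is an independent uniform sign. With $\phi_0(x)=e^{-x}$ and $\phi_1(x)=2\sinh x$ we have
\[
\exp(Ks_eY_zY_{z'})=\phi_0(Kt_zt_{z'})+\phi_1(Kt_zt_{z'})\one\{\xi_z\xi_{z'}=s_e\}.
\]
Expand the product in~\eqref{e:network} and sum over $\xi$. A balanced $\omega$ with $k(\omega)$ components is compatible with $2^{k(\omega)}$ sign vectors, and an unbalanced one with none. Hence $Z(\Gamma)/Z(\Gamma^+)$ is the probability that $\omega$ is balanced under the law of $(t,\omega)$ proportional to
\[
2^{k(\omega)}\prod_z\nu(|Y|=t_z)\prod_{e=zz'}\phi_{\omega_e}(Kt_zt_{z'}).
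\]
We show that, given all other edges, an edge $e=zz'$ is closed with probability between $p_-$ and $p_+$. The lemma then follows by stochastic domination.

Condition also on $t$ away from $z$ and $z'$. The odds that $e$ is closed are either once or twice the ratio
\begin{equation}\label{e:odds}
\frac{\E\,\phi_0(KTT')}{\E\,\phi_1(KTT')}.
\end{equation}
Here $T$ and $T'$ are independent. The law of $T$ is proportional to $\nu(|Y|=t)$ times the factors $\phi_{\omega_{zz''}}(Ktt_{z''})$ of the at most four other edges at $z$, and similarly for $T'$.

Compare the value of one such factor at any $t\in[0,1]$ with its value at any $t_1\in I\cap[0,1]$. Since $x\le\sinh x\le xe^x$ and $t_1\geq y/2$, the ratio is at most $2e^K/y$. Using~\eqref{e:G} and $c_0N\ge10K$, for large $N$ we get
\[
\P(T\notin I)\le 2e^{-c_0N}(2e^K/y)^4\le e^{-5K},
\]
and the same holds for $T'$. As $\phi_0\le1$ and $\phi_1\le e^K$ on $[0,K]$, these exceptional events are negligible in both parts of~\eqref{e:odds}. So, up to absolute constant factors, \eqref{e:odds} lies between $e^{-(1+\theta)^2J}$ and $e^{-(1-\theta)^2J}$. Since $(1+\theta)^2<1+3\theta$ and $(1-\theta)^2>1-3\theta$, the claim holds for large $N$.
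\end{proof}

\subsection{Reduction from Max-Cut}

Let $H$ have edges $1,\dots,m$ and vertices $1,\dots,n$. We may assume that no vertex is isolated, so $n\le2m$. We define a subgraph $\Gamma_H$ of $\mathbb G$.
\begin{itemize}
\item For each vertex $j$, take the \emph{row} $[0,4m(m+1)]\times[4mj-m,4mj+m]$ in the first layer.
\item For each edge $i$, take the \emph{column} $[4mi-m,4mi+m]\times[0,4m(n+1)]$ in the second layer.
\item If edge $i$ has ends $j<j'$, take the positive connector at $(4mi,4mj)$ and the negative connector at $(4mi,4mj')$.
\end{itemize}
We call the rows and columns \emph{strips}. Distinct strips are joined only through the $2m$ connectors, and $\Gamma_H$ has $O(m^4)$ edges.

\begin{lemma}\label{l:cut}
For all $0<p\le1/100$ and all large $m$,
\[
p^{u(H)}\le\P_p(\omega\text{ is balanced})\le17^mp^{u(H)}.
\]
\end{lemma}

\begin{proof}
For the lower bound take an optimal cut and give each row the sign of its vertex. Give each connector the sign of its row, and each column the sign of its positive connector. The only violated edges are the negative edges belonging to uncut edges of $H$. If these $u(H)$ edges are closed, then $\omega$ is balanced.

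For the upper bound, call the two layer vertices adjacent to a connector its \emph{feet}. Call the connector \emph{live} if both of its edges are open and each foot is joined by an open path to the boundary of the square of radius $m$ around it in its layer. If a foot is not so joined, it is surrounded by a closed dual circuit. This has probability at most $\sum_{k\ge4}k(3p)^k\le p$. So a connector is dead with probability at most $4p$. These events are independent, because the squares are disjoint.

Let $\mathcal B$ be the event that some strip contains feet of two live connectors which are not joined by an open path in that strip. On $\mathcal B$, the strip splits into two connected sets, each of diameter at least $m$, such that all edges between them are closed. To see this, remove the open cluster of one foot, and take the component of the other foot and its complement.

This cut has more than $m$ edges. Suppose it does not. Each of the two sets meets $m+1$ parallel lines of the strip, so each contains a whole line. These two lines are disjoint and hence parallel. But then each of the at least $2m+1$ transverse lines contains an edge of the cut, a contradiction.

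A cut with connected sides is dual to a simple path or circuit. Counting these gives
\[
\P_p(\mathcal B)\le O(m^4)\sum_{k>m}(3p)^k= O(m^4)(3p)^m.
\]

Suppose that $\mathcal B$ fails and that $\omega$ is balanced, with signs $\xi$. In each strip the feet of all live connectors have the same sign. Assign this sign to the strip, or an arbitrary sign if there are no such feet. If both connectors of an edge of $H$ are live, the rows of its ends have opposite signs. So at least $u(H)$ connectors are dead, which has probability at most
\[
\binom{2m}{u(H)}(4p)^{u(H)}\le16^mp^{u(H)}.
\]
Since $u(H)\le m$, adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:quant}]
By~\eqref{e:theta} we can fix $N$ so large that~\eqref{e:G} and Lemma~\ref{l:FK} hold, that $p_+\le1/100$, and that
\[
\big((1-3\theta)\alpha'-(1+3\theta)\alpha\big)J\ge\log17+1.
\]
Take $\Psi$ from Lemma~\ref{l:embed}. It does not depend on $H$. By Lemmas~\ref{l:FK} and~\ref{l:cut}, for large $m$,
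\[
\log\frac{Z(\Gamma_H)}{Z(\Gamma_H^+)}\quad
\begin{cases}
\ \ge-(1+3\theta)\alpha Jm&\text{if }u(H)\le\alpha m,\\
\ \le-(1+3\theta)\alpha Jm-m&\text{if }u(H)\ge\alpha'm.
\end{cases}
\]
Both $Z(\Gamma_H)$ and $Z(\Gamma_H^+)$ are partition functions of $\Phi+\Psi$ on instances computable in polynomial time. Approximating them within a factor $2$ therefore solves the problem of Theorem~\ref{t:maxcut}.

Now suppose that we can approximate within a factor $\exp(|\Lambda|^{1-\delta})$. Apply this to $k$ widely separated copies of an instance, and take the $k$th root. The error in the logarithm is at most $|\Lambda|^{1-\delta}k^{-\delta}$, which is less than $\log2$ for $k$ polynomial in $|\Lambda|$. Thus $\Phi+\Psi$ is hard.

Finally, replace $\Phi$ by $\Phi'$ as in the statement, keeping $\Psi$ and all the constants. The law $\nu$ remains symmetric, and Lemma~\ref{l:embed} still applies. For our fixed $N$, the strict inequality~\eqref{e:G} persists by continuity. The reduction used nothing else about $\Phi$.
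\end{proof}

The remaining ingredient is proved in Sections~\ref{s:mixing} and~\ref{s:algorithm}.

\begin{theorem}\label{t:mixing}
Let $\Phi$ be a model.
\begin{enumerate}[(i)]
\item $\Phi$ is completely analytic if and only if $\chi(\Phi)<\infty$.
\item If $\Phi$ is completely analytic, then so is $\Phi+\Psi$ for every pair perturbation of small enough norm, regardless of its range.
\item If $\Phi$ is completely analytic and effective, then it has an FPTAS.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main} and Corollary~\ref{c:radius}]
Part (a) follows from (ii) and (iii). In part (b) we have $\chi(\Phi)=\infty$ by (i), so Theorem~\ref{t:quant} applies for every $\eps>0$.

The first statement of the corollary follows from (iii). For the second, take $\Psi_1$ with $\|\Psi_1\|<\eps$ such that $\Phi+\Psi_1$ is not completely analytic. Apply Theorem~\ref{t:quant} to $\Phi+\Psi_1$ with the bound $\eps-\|\Psi_1\|$. The last sentence of that theorem lets us replace $\Psi_1$ by a nearby rational perturbation.
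\end{proof}

\section{The phases of $G$}\label{s:gadget}

In this section we prove Theorem~\ref{t:G}. Let $\rho$ be the law of $f(\sigma)-f(\sigma')$ for two independent blocks. It is symmetric, and the largest eigenvalue of its covariance matrix is $2\lambda_0$. Write $\bar\pi$ for the mean of a probability measure $\pi$ and $D(\cdot\|\cdot)$ for relative entropy. For probability measures $\pi_1,\pi_2$ on the finite support of $\rho$, set
\[
F(\pi_1,\pi_2)=\kappa\langle\bar\pi_1,\bar\pi_2\rangle-D(\pi_1\|\rho)-D(\pi_2\|\rho).
\]

\begin{lemma}\label{l:break}
Every maximizer of $F$ has $\bar\pi_1\ne0$.
\end{lemma}

\begin{proof}
Let $w$ be a unit eigenvector for the eigenvalue $2\lambda_0$. Let $\pi$ have density proportional to $e^{s\langle w,\cdot\rangle}$ with respect to $\rho$. Then $\bar\pi=2\lambda_0sw+O(s^2)$ and $D(\pi\|\rho)=\lambda_0s^2+O(s^3)$. Hence
\[
F(\pi,\pi)=2\lambda_0(2\kappa\lambda_0-1)s^2+O(s^3),
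\]
which is positive for small $s>0$ by~\eqref{e:unstable}. On the other hand $F\le0$ whenever $\bar\pi_1=0$.
\end{proof}

Fix one maximizer $(\pi_1^*,\pi_2^*)$, and let $(v_0,a_0)$ be a nonzero coordinate of $\bar\pi_1^*$. Write $x(\pi_1)$ for this coordinate of $\bar\pi_1$. The spin $a_0$ occurs in an admissible configuration. Since $0$ is safe, both $a_0$ and $0$ have positive probability in a probe. Let $\rho_0$ be the law of the difference of the indicators of $a_0$ in two independent probes. It is symmetric with support $\{-1,0,1\}$. So its logarithmic moment generating function $\ell$ is even and strictly convex.

For a probability measure $\pi_0$ on $\{-1,0,1\}$, set
\[
F_\gamma(\pi_0,\pi_1,\pi_2)=F(\pi_1,\pi_2)+\gamma\,x(\pi_1)\,\bar\pi_0-D(\pi_0\|\rho_0).
\]
This is a continuous function on a compact product of simplices.

\begin{lemma}\label{l:generic}
For all but countably many $\gamma>0$ there is $y\in(0,1]$ such that every maximizer of $F_\gamma$ has $|\bar\pi_0|=y$.
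\end{lemma}

\begin{proof}
Start at $(\rho_0,\pi_1^*,\pi_2^*)$ and tilt $\rho_0$ slightly in the direction of $x(\pi_1^*)\ne0$. The gain is of first order and the cost in entropy is of second order. Hence $\max F_\gamma>\max F$, and so every maximizer has $x(\pi_1)\bar\pi_0\neq0$.

Maximizing over $\pi_0$ alone shows that at a maximizer $\bar\pi_0=\ell'(\gamma x)$, where $x=x(\pi_1)$. The function $\gamma\mapsto\max F_\gamma$ is a maximum of affine functions. It is therefore convex, and each maximizer gives a subgradient $x\,\ell'(\gamma x)$. Outside a countable set of $\gamma$ it is differentiable, and then $x\,\ell'(\gamma x)$ is the same for all maximizers. This expression is even in $x$ and strictly increasing in $|x|$. So it determines $|x|$, and hence $|\bar\pi_0|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:G}]
Take an arbitrarily small $\gamma_0$ to which Lemma~\ref{l:generic} applies, with its value $y$. By compactness, as $\gamma\to\gamma_0$ every limit point of maximizers of $F_\gamma$ maximizes $F_{\gamma_0}$. So for a rational $\gamma$ close to $\gamma_0$, every maximizer has $|\bar\pi_0|$ in the interior of $I$. By compactness again there is $c_0>0$ such that
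\begin{equation}\label{e:gap}
F_\gamma\le\max F_\gamma-2c_0\qquad\text{whenever }|\bar\pi_0|\notin I.
\end{equation}

Pair the $j$th member of each plus group of $G$ with the $j$th member of the corresponding minus group. Let $\pi_0,\pi_1,\pi_2$ be the empirical measures of the resulting differences, so that $Y=\bar\pi_0$ and $M_i=\bar\pi_i$. Without the factor~\eqref{e:gadgetweight}, the differences are independent with laws $\rho_0$, $\rho$ and $\rho$. By Stirling's formula, the weight in $G$ of a given triple of empirical measures is therefore proportional to
\[
\exp\big(NF_\gamma(\pi_0,\pi_1,\pi_2)+O(\log N)\big).
\]
There are polynomially many triples, and one of them is within $O(1/N)$ of a maximizer. Thus~\eqref{e:gap} gives $\nu(|Y|\notin I)\le e^{-2c_0N+o(N)}$.
\end{proof}

\section{Susceptibility and spatial mixing}\label{s:mixing}

The two lemmas of this section prove parts (i) and (ii) of Theorem~\ref{t:mixing}. The first uses the local-to-global argument for spectral independence~\cite{ALO,CLV}, followed by the usual passage from a spectral gap to decay of correlations. The second is a finite volume argument of the kind used in~\cite{DS85,DSVW}. We give the proofs because we need to allow many-body terms, hard constraints and perturbations of any finite range.

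We begin with a consequence of the safe spin. There is $b=b(\Phi)>0$ such that in every instance
\begin{equation}\label{e:marginal}
\mu_\Lambda^\tau(\sigma_v=0)\ge b,\qquad\text{and}\qquad \mu_\Lambda^\tau(\sigma_v=a)\ge b\ \text{ whenever it is nonzero}.
\end{equation}
Indeed, set to $0$ all free spins within distance $r$ of $v$, and then set $\sigma_v$ to the required value. This map preserves admissibility, changes the weight by a bounded factor and is boundedly many to one.

\begin{lemma}\label{l:chiCA}
If $\chi(\Phi)<\infty$, then $\Phi$ is completely analytic.
\end{lemma}

\begin{proof}
Let $\zeta=1+\chi/b^2$. We first claim that in every instance and for every function $h$,
\begin{equation}\label{e:SI}
\sum_v\Var\big(\E[h\mid\sigma_v]\big)\le\zeta\Var h.
\end{equation}
Write $h_v=\E[h\mid\sigma_v]$. By~\eqref{e:marginal}, $\Var h_v\ge b^2\sum_a(h_v(a)-h_v(0))^2$, where $a$ runs over the possible values of $\sigma_v$. The definition of $\chi$ then gives $\Var(\sum_vh_v)\le\zeta\sum_v\Var h_v$. Since $\sum_v\Var h_v=\Cov(h,\sum_vh_v)$, the claim follows from Cauchy--Schwarz.

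Let $T\subseteq\Lambda$ contain each site independently with probability $t$. Put
\[
P_Th=\E[h\mid\sigma_{\Lambda\setminus T}],\qquad V_T=\Var h-\Var P_Th,\qquad V(t)=\E_T V_T.
\]
Applying~\eqref{e:SI} conditionally on $\sigma_{\Lambda\setminus T}$ gives
\[
tV'(t)=\E_T\sum_{v\in T}(V_T-V_{T\setminus\{v\}})\le\zeta V(t).
\]
Hence $V(t)\ge t^\zeta V(1)=t^\zeta\Var h$, or equivalently
\begin{equation}\label{e:contract}
\E_T\Var P_Th\le(1-t^\zeta)\Var h.
\end{equation}

Fix $t=\frac18(2r+1)^{-d}$. Let $h$ depend only on $\sigma_x$ and let $g$ depend only on $\sigma_U$, both with values in $[0,1]$. Set $k=\lfloor\dist(x,U)/r\rfloor$ and suppose that $k\ge1$. Take independent copies $T_1,\dots,T_k$ of $T$, and let $h_j=P_{T_j}\cdots P_{T_1}h$.

In what follows, paths have steps of length at most $r$. Let $A_0=\{x\}$. Let $A_j$ consist of $A_{j-1}$ and all sites reached from it by a path whose sites, except perhaps the last, lie in $T_j$. By the Markov property and induction, $h_j$ depends only on $\sigma_{A_j}$, and $h_j=P_{T_j'}h_{j-1}$ for some $T_j'\subseteq A_j$. If $A_k\cap U=\emptyset$, then each $P_{T_j'}$ fixes $g$, and so $\Cov(h_k,g)=\Cov(h,g)$.

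If $A_k$ meets $U$, then erasing loops gives a self-avoiding path $x=x_0,\dots,x_k$ and indices $j_0\le\dots\le j_{k-1}\le k$ with $x_i\in T_{j_i}$. There are at most $(2r+1)^{dk}$ such paths and at most $4^k$ such sequences of indices. So this has probability at most $2^{-k}$. With~\eqref{e:contract} we obtain
\[
|\Cov(h,g)|\le(1-t^\zeta)^{k/2}+2^{-k}.
\]

Finally, the two measures in~\eqref{e:CA} arise from one Gibbs measure on $\Lambda\cup\{x\}$ by conditioning on two values of $\sigma_x$, each of probability at least $b$. Taking $h$ to be the indicator of each value in turn proves~\eqref{e:CA}.
\end{proof}

\begin{lemma}\label{l:open}
If $\Phi$ is completely analytic, there is $\eps>0$ such that $\chi(\Phi+\Psi)<\infty$ for every pair perturbation with $\|\Psi\|<\eps$, including $\Psi=0$.
\end{lemma}

\begin{proof}
Fix an instance of $\Phi+\Psi$ and a large integer $l$. Consider the Markov chain in which, for each cube $Q$ of side $l$ meeting $\Lambda$, the spins in $Q\cap\Lambda$ are resampled at rate $1$. Call two admissible configurations adjacent if they differ at one site, where one of them is $0$. Since $0$ is safe, the associated path metric is at most twice the Hamming distance.

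We apply path coupling to two adjacent configurations which differ at $x$. Each of the $l^d$ cubes containing $x$ removes the disagreement. It remains to bound the expected distance created by the other cubes. The implied constants below depend only on $\Phi$ and $d$.

Suppose that $\dist(x,Q)>r$, and let $s_Q=\sum_{v\in Q}\max|\Psi_{\{x,v\}}|$. The two conditional laws on $Q\cap\Lambda$ have densities within a factor $e^{4s_Q}$ of each other. So they can be coupled with expected distance at most $8l^ds_Q$. The sum over all such cubes is at most $8l^{2d}\eps$.

There are $O(l^{d-1})$ cubes with $0<\dist(x,Q)\le r$. When $\Psi=0$, we use~\eqref{e:CA} to couple the spins at distance more than $(d/c)\log l$ from $x$, except with probability $Cl^{-d}$. This gives expected distance $O(\log^dl)$. Adding $\Psi$ changes each conditional law by at most $2l^d\eps$ in total variation, which adds $O(l^{2d}\eps)$.

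The total is $O(l^{d-1}\log^dl)+O(l^{3d}\eps)$. Choose $l$ and then $\eps$ to make it at most $l^d/2$. The chain then contracts Lipschitz constants at rate $l^d/2$. Applied to its eigenfunctions, this shows that the spectral gap is at least $l^d/2$, that is,
\[
\Var h\le2l^{-d}\sum_Q\E\Var(h\mid\sigma_{\Lambda\setminus Q}).
\]
For $h=\langle w,f\rangle$, the term indexed by $Q$ is at most $l^d\sum_{v\in Q\cap\Lambda}\sum_aw_{v,a}^2$. Each site lies in $l^d$ cubes, so $\chi(\Phi+\Psi)\le2l^d$.
\end{proof}

\section{The approximation scheme}\label{s:algorithm}

It remains to prove part (iii) of Theorem~\ref{t:mixing}. We use a deterministic version of the recursion of Anand and Jerrum~\cite{AJ}. Choose $R$ so large that, with $s=(2R+2r+1)^d$ and the constants of~\eqref{e:CA},
\[
2s^2Ce^{-cR}\le\tfrac14.
\]
Given an instance, a site $v\in\Lambda$ and $k\ge0$, we compute a distribution on the possible values of $\sigma_v$ which is within $2^{-k}$ of its law in total variation. For $k=0$ we return the point mass at $0$.

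For $k\ge1$, let $U=\{x\in\Lambda:R<\dist(x,v)\le R+r\}$, which has at most $s$ sites. Order them. Recursively estimate, to accuracy $2^{-(k-1)}$, the law of each spin of $U$ given each possible assignment to the earlier ones. This takes at most $q^s$ recursive calls. The chain rule then gives a distribution on the possible values of $\sigma_U$ with error at most $s2^{-(k-1)}$. Given $\sigma_U$, the law of $\sigma_v$ is found by summing over the ball of radius $R$ around $v$. We return the average of these laws under the estimated distribution of $\sigma_U$.

Any two possible values of $\sigma_U$ are joined, through the zero assignment, by at most $2s$ admissible changes of one spin. By~\eqref{e:CA}, the corresponding laws of $\sigma_v$ differ by at most $2sCe^{-cR}$. So the error of the output is at most
\[
s2^{-(k-1)}\cdot2sCe^{-cR}\le2^{-k-1}.
\]
This leaves $2^{-k-1}$ for rounding, so $O(k)$ bits of precision suffice. The running time is $q^{sk}$ times a polynomial in $k$ and the size of the input.

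Finally, list the sites of $\Lambda$ as $v_1,\dots,v_n$. Then $Z_\Lambda^\tau$ is the weight of the zero configuration divided by
\[
\prod_{i=1}^n\mu_\Lambda^\tau\big(\sigma_{v_i}=0\mid\sigma_{v_1}=\dots=\sigma_{v_{i-1}}=0\big).
\]
Each factor is at least $b$ by~\eqref{e:marginal}. Taking $k=\log_2(n/\delta)+O(1)$ gives relative error $\delta$ in time polynomial in $1/\delta$ and the size of the input. This completes the proof of Theorem~\ref{t:mixing}. \qed

\end{document}
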